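\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\err}{\mathcal{E}}


\begin{document}

\title{Trading Enlargement against Memory in Local Filtering of Weakly Interacting Binary Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local filters estimate a large dynamic random field by updating each site with nearby observations only. Bertoli and Bishop (2014) proposed to enlarge the update region temporarily, without enlarging what is carried to the next time step, and stated a bias bound that vanishes as the enlargement grows. We give a counterexample to this bound. We then ask what any algorithm can gain from an update radius $b$ when it carries $m$ units of memory per site. We answer this for translation-invariant binary fields on a torus of any dimension, with small interaction strength $\delta$ and a one-parameter family of continuous observation densities. The best error in the one-site marginals lies between $\delta^{CL}$ and $21\delta^{cL}$. Here $L=\min\{b,\lceil\sqrt{m/\log(1/\delta)}\,\rceil\}$ for mean error and memory counted in bits, and $L=\min\{b,4m\}$ for worst-case error and memory made of real numbers that depend continuously on the data. The upper bound holds for every model in the class and is attained by storing recent observations. The lower bound holds for all algorithms once the time exceeds $L$ and the side of the torus exceeds $4L$. It excludes a prescribed small fraction of the models, on which $C$ depends. For almost every model in the class, mean error $\epsilon$ uniformly in time and volume costs $(\log 1/\epsilon)^{2+o(1)}$ bits per site, however far the update is enlarged.
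\end{abstract}

\section{Introduction}

A recursive filter summarises all past observations of a hidden process in a memory, and combines that memory with each new observation. In a linear Gaussian model the Kalman filter needs one data-dependent number per state coordinate. Nonlinear models need not have any finite-dimensional summary \cite{HMS}. A hidden field with two states per site does have one, namely the posterior itself, but its size is exponential in the number of sites. Standard particle filters meet a similar exponential cost \cite{Snyder}.

The usual remedy is localisation. Boyen and Koller \cite{BK} replace the posterior by a product of block marginals after each update. Rebeschini and van Handel \cite{RvH} analyse a particle filter that also updates each block separately. For weak interactions they bound its error uniformly in time and in the number of sites, with a bias that is small far from the block boundaries. Later work changes the blocks over time \cite{BBadaptive}, enlarges them for smoothing \cite{FS}, or localises the likelihood of a factorial model \cite{RW}. These papers give upper bounds for particular algorithms.

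Memory has been studied separately. For hidden Markov models with a fixed finite state space, prediction with error $\epsilon$ can be done with $O(\log 1/\epsilon)$ bits \cite{MC}, and this order is optimal for nondegenerate positive two-state models \cite{FM}. Sliding windows are analysed in \cite{Sharan}. The rank of a linearised map from past data to future outputs obstructs exact filters of small dimension \cite{Emerson}. A squared logarithm is familiar as the metric entropy of linear systems with exponentially fading memory \cite{ZO}. We know of no earlier sharp lower bound on the memory \emph{per site} needed to filter a nonlinear lattice field.

\subsection{Background: The Motivating Paper}

In the filter of \cite{RvH} a block has two roles. It fixes which observations are read during an update, and it fixes which correlations are remembered afterwards. Bertoli and Bishop \cite{BB} separate these roles. They enlarge each block by a radius $b$, update the enlarged block, and then keep only the marginal on the original block.

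They state, with proofs omitted, that the bias decays exponentially in the distance to the boundary of the \emph{enlarged} block \cite[Theorem 4]{BB}. With single-site blocks this would give a bias of order $e^{-\beta b}$ at every site \cite[Corollary 1]{BB}. A fixed memory per site would then support any accuracy, provided that the update reads far enough.

\subsection{Contribution}

That bound is false (Proposition \ref{prop:counter}). The failure of one algorithm leaves a more basic question open: \emph{how much must a filter remember in order to profit from an enlargement of radius $b$?} A better choice of stored statistics, or a better update rule, might still deliver what was intended.

We show that no such choice exists for most weakly interacting binary fields with the observation densities \eqref{eq:model}. An error exponentially small in $b$ requires order $b$ continuous real statistics per site in the worst case over the data, and order $b^2$ bits per site on average over the data. These amounts also suffice. Theorem \ref{thm:main} gives the joint dependence on radius, memory and interaction strength, up to constants in the exponent that do not depend on time or volume. The main work is in the lower bounds. They allow arbitrary computation, and they apply although only one-site marginals are requested.

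\section{Problem Setup and the Enlarged Blocked Filter}

We use a special case of the setting of \cite{RvH,BB}. Fix integers $q,r\geq1$. Let $V=(\mathbb{Z}/M\mathbb{Z})^q$ with $M>2r$, with nearest-neighbour graph distance $d$. Put $N(v)=\{w:d(v,w)\leq r\}$ and $\Delta=|N(v)|$, and identify $N(v)$ with $N(0)$ by translation.

The hidden chain $(X_n)_{n\geq0}$ takes values in $\{-1,1\}^V$ and starts from a deterministic $x_0$. The observations $(Y_n)_{n\geq1}$ take values in $[-1,1]^V$. With respect to uniform probability measures, the transition and observation densities are the products over $v\in V$ of
\begin{equation}\label{eq:model}
p^v(x,z^v)=1+z^v\,\theta(x^{N(v)}),\qquad g^v(x^v,y^v)=1+t\,x^vy^v .
\end{equation}
The parameters range over
$$
\mathcal{M}_\delta=\Theta_\delta\times[\tfrac14,\tfrac12],\qquad \Theta_\delta=\big\{\theta:\{-1,1\}^{N(0)}\to[-\delta,\delta]\big\}.
$$
Thus $\Theta_\delta$ is a cube of dimension $2^\Delta$. It contains every translation-invariant binary rule of range $r$ with $|p^v-1|\leq\delta$. For small $\delta$ these models satisfy the hypotheses of \cite{RvH,BB}. We equip $\Theta_\delta$ and $\mathcal{M}_\delta$ with normalised Lebesgue measure and write $\ell=\log(1/\delta)$.

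Let $\pi_n$ be the law of $X_n$ given $Y_1,\dots,Y_n$. Its marginal at $u$ is determined by
$$
f_u:=\E[X_n^u\,|\,Y_1,\dots,Y_n].
$$
If another measure has mean $\hat f_u$ at $u$, then $|\hat f_u-f_u|$ is its local total variation distance from $\pi_n$, normalised as in \cite{BB}.

\subsection{Enlarged Blocked Filter}

Let $\mathsf{P}$ be the prediction operator, $\mathsf{B}^K$ the marginal on $K$, and $\mathsf{C}^J_n$ the Bayes update that uses only $(Y^w_n)_{w\in J}$. For a partition $\mathcal{K}$ of $V$ put $\overline K=\{v:d(v,K)\leq b\}$. The ideal enlarged blocked filter of \cite{BB} is
$$
\tilde\pi_0=\delta_{x_0},\qquad \tilde\pi_n=\bigotimes_{K\in\mathcal{K}}\mathsf{B}^K\mathsf{C}_n^{\overline K}\mathsf{P}\tilde\pi_{n-1}.
$$
The choice $b=0$ gives the ideal filter of \cite{RvH}, and $b=\infty$ gives that of \cite{BK}. The particle version samples after the prediction step.

\subsection{A Bias That Enlargement Does Not Remove}

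\begin{proposition}\label{prop:counter}
Let $q=r=1$, $M\geq5$, $0<\delta<1$, $x_0\equiv-1$ and
$$
\theta(x^{N(v)})=\tfrac{\delta}{4}\big(x^{v-1}+x^{v+1}+x^{v-1}x^{v+1}-x^v\big).
$$
Suppose that $v-1$ and $v+1$ lie in different blocks and that $Y_1=Y_2=Y_3=0$. Then for every $b$,
$$
\pi_3(x^v)-\tilde\pi_3(x^v)=(\delta/4)^3 .
$$
\end{proposition}

\begin{proof}
With these data every update is the identity. Since $\theta$ vanishes at $x_0$, both $\pi_1$ and $\tilde\pi_1$ are uniform. Hence all one-site means of $\pi_2$ and $\tilde\pi_2$ vanish. The rules at $v-1$ and $v+1$ share only the monomial $x^v$, so $\pi_2(x^{v-1}x^{v+1})=(\delta/4)^2$. Under $\tilde\pi_2$ these two sites are independent. One more prediction gives $\pi_3(x^v)=(\delta/4)^3$ and $\tilde\pi_3(x^v)=0$.
\end{proof}

Fixing a small $\delta$ and letting $b$ and $M$ grow contradicts Theorem 4 and Corollary 1 of \cite{BB}. Both filters are continuous in the data, so the discrepancy persists on an event of positive probability.

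\section{Filtering with Limited Memory}

We now keep the two resources of the enlarged filter and drop every other feature of it.

\begin{definition}
Let $b\in\{1,2,\dots,\infty\}$ and let $m\geq1$ be an integer. A \emph{$(b,m)$-scheme} for time $n$ consists of a memory and outputs
$$
S=\Phi(Y_1,\dots,Y_{n-1}),\qquad \hat f_u=\Psi_u\big(S,(Y_n^w)_{d(w,u)\leq b}\big)\in[-1,1]\quad(u\in V).
$$
It is \emph{digital} if $S\in\{0,1\}^{m|V|}$ and the maps are measurable. They may then also depend on a common random seed $U$, independent of $(X,Y)$. The error of a digital scheme is
$$
\err=\frac1{|V|}\sum_{u\in V}\E|\hat f_u-f_u| .
$$
It is \emph{analog} if $\Phi$ is a continuous map into $\mathbb{R}^{m|V|}$, with no regularity required of $\Psi_u$. The error of an analog scheme is
$$
\err=\sup_{Y_1,\dots,Y_n}\ \max_{u\in V}|\hat f_u-f_u| .
$$
The \emph{effective radius} is
$$
L=\min\big\{b,\lceil\sqrt{m/\ell}\,\rceil\big\}\quad\text{(digital)},\qquad\qquad L=\min\{b,4m\}\quad\text{(analog)}.
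$$
\end{definition}

A scheme may depend on the model, on $n$ and on $x_0$. Its memory need not be computed recursively, and each output may use all of it. The ideal enlarged filter with single-site blocks is an analog scheme with $m=1$. Its version with $N$ particles is a digital scheme with $m=N$, since it suffices to store the resampled particles.

Our upper bound uses a much more restricted scheme, the \emph{window filter}. Put $k=\lfloor L/(4r)\rfloor$. Each site stores its last $k$ observations. It stores them exactly in the analog case, and on a uniform grid with $\lfloor m/k\rfloor$ bits each in the digital case. The output at $u$ is $f_u$ evaluated on the stored and current observations within distance $2rk$ of $u$, with all other observations set to the uninformative value $0$. This filter is recursive and local.

\section{Main Results and Discussion}

Below, $\delta_1>0$ and $C<\infty$ depend only on $q$ and $r$, and $0<\delta\leq\delta_1$. Each theorem holds for digital and for analog schemes, with the corresponding $\err$ and $L$.

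\begin{theorem}[Main result]\label{thm:main}
Suppose that $n>L$ and $M>4L$, and let $0<\gamma<1$. For all $(\theta,t)\in\mathcal{M}_\delta$ outside a set of measure at most $\gamma$,
$$
\delta^{CL/\gamma}~\leq~\inf_{(b,m)\text{-schemes}}\err~\leq~21\,\delta^{L/(8r)} .
$$
The exceptional set may depend on $L$, $M$, $n$ and $x_0$.
\end{theorem}

This follows by Markov's inequality from two separate bounds.

\begin{theorem}[Bounding the Error from Above]\label{thm:upper}
For every $(\theta,t)\in\mathcal{M}_\delta$ and all $M,n,x_0$, the window filter is a $(b,m)$-scheme, and $|\hat f_u-f_u|\leq21\,\delta^{L/(8r)}$ at every site and for all observations.
\end{theorem}

\begin{theorem}[Bounding the Error from Below]\label{thm:lower}
Suppose that $n>L$ and $M>4L$, and fix $x_0$. There is a measurable $A:\mathcal{M}_\delta\to[0,\infty]$ with mean at most $C$ such that, in the model $(\theta,t)$, every $(b,m)$-scheme has
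$$
\err\geq\delta^{A(\theta,t)L}.
$$
\end{theorem}

Some models must be excluded. If $\theta$ is constant, then the hidden variables are independent and no memory is needed.

\subsection{How to Choose the Enlargement}

With $m$ bits per site, the useful radius is of order $\sqrt{m/\ell}$. With $m$ real statistics per site it is of order $m$. For the models covered by Theorem \ref{thm:main}, reading further improves the error exponent by at most a constant factor. Conversely, memory beyond order $b^2\ell$ bits, or order $b$ real numbers, per site is of equally little use at radius $b$.

\subsection{The Memory of a Fixed Model}

Let $m^*(\epsilon)$ be the least $m$ such that, for all $M,n,x_0$, some $(\infty,m)$-scheme has error at most $\epsilon$.

\begin{corollary}
For almost every $(\theta,t)\in\mathcal{M}_\delta$, as $\epsilon\to0$,
$$
m^*(\epsilon)=(\log1/\epsilon)^{2+o(1)}\quad\text{(digital)},\qquad\qquad m^*(\epsilon)=(\log1/\epsilon)^{1+o(1)}\quad\text{(analog)}.
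$$
\end{corollary}

\begin{proof}
Theorem \ref{thm:upper} gives the upper bounds. For the lower bounds, apply Theorem \ref{thm:main} with $b=\infty$, $m=2^j$, $\gamma=j^{-2}$, $n=L+1$, $M=4L+2r+1$ and $x_0\equiv1$. By the Borel--Cantelli lemma, almost every model is exceptional for only finitely many $j\geq2$. The optimal error is nonincreasing in $m$. Hence $m^*=m^*(\epsilon)\to\infty$, and $\log(1/\epsilon)$ is $O(\sqrt{m^*}\log^2m^*)$ in the digital case and $O(m^*\log^2m^*)$ in the analog case.
\end{proof}

\subsection{Discussion on Memory and Enlargement}

Why should a site with two states need unbounded memory?

\begin{itemize}
\item To use an observation at distance $2k$, a site must know its predicted covariance with the observed site. That covariance responds to the observation made $k$ steps earlier at their midpoint. The proof shows that these covariances, for $k\leq L$, are functionally independent, with quantitative bounds.
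\item For fixed $V$, the exact posterior is a memory of fixed dimension. The growth of $m^*$ comes from asking for uniformity in the volume.
\item The obstruction is not specific to product measures. It applies to any stored parametrisation that meets the definition, such as moments, Gibbs potentials or the state of a recurrent network.
\item The analog results also hold for observations $Y=X+\text{Gaussian noise}$ of variance $s^2$. The data then enter through $\eta=\tanh(Y/s^2)$. The upper bound uses only $|\eta|\leq1$, and the lower bound uses only values $|\eta|\leq1/12$.
\end{itemize}

\subsection{Proof Strategy}

The upper bound follows from analyticity of the posterior in the data and in the rule $\theta$. The lower bounds take four steps:
\begin{enumerate}
\item We form a square matrix of order $L|V|$ that records how predicted covariances respond to past data. For a linear rule it is triangular to leading order in the coupling.
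\item Its determinant is a bounded holomorphic function of $\theta$, so it cannot be very small for most rules.
\item We write the random data as a holomorphic function of $t$. The same argument then carries the determinant bound from zero data to typical data.
\item An entropy inequality handles digital schemes, and the Borsuk--Ulam theorem handles analog schemes.
\end{enumerate}

Several tools are classical. The zero-free induction is that of polymer models \cite{GK}, and Taylor truncation in a zero-free region is the method of \cite{Barvinok}. Lower bounds by subharmonicity in a complex parameter go back to Herman \cite{Herman}. Borsuk--Ulam bounds for continuous encodings appear in \cite{DHM}, and the width estimate for the cube that we need is close to that of \cite{Tsukamoto}.

\section{Proofs}

We write $\|\cdot\|$ for the maximum norm. We repeatedly use Cauchy's estimate in the following form. If $F$ is holomorphic and $|F|\leq B$ on $\{\|z\|\leq2\}$, then
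\begin{equation}\label{eq:cauchy}
\Big|\frac{d^j}{d\alpha^j}F(z+\alpha w)\Big|_{\alpha=0}\leq j!\,B\,\|w\|^j\qquad(\|z\|\leq1).
\end{equation}
In particular, $\nabla F(z)$ has $\ell^1$ norm at most $B$.

\subsection{Analyticity and the Upper Bound}

Let $\Lambda=V\times\{1,\dots,n\}$. For $s=(v,j)\in\Lambda$ write $X_s=X_j^v$, $\eta_s=tY_j^v$ and $\phi_s(x)=x_s\,\theta(x_{j-1}^{N(v)})$. Let $\langle\cdot\rangle_\eta$ denote summation over $x\in\{-1,1\}^\Lambda$ against the weights $\prod_s(1+\eta_sx_s)/2$. Each one-site pair of weights adds up to one, even for complex $\eta$. Bayes' formula reads
\begin{equation}\label{eq:bayes}
f_u=f_u(\theta,\eta)=\frac{\langle x_{(u,n)}\prod_{s\in\Lambda}(1+\phi_s)\rangle_\eta}{\langle\prod_{s\in\Lambda}(1+\phi_s)\rangle_\eta}.
\end{equation}

\begin{lemma}\label{lem:analytic}
There is $\delta_0\in(0,\frac14]$, depending only on $\Delta$, such that $f_u$ is holomorphic and $|f_u|\leq7$ on the complex polydisc $\|\theta\|\leq\delta_0$, $\|\eta\|\leq2$. If $\eta,\eta'$ in this polydisc agree on $\{(w,j):d(w,u)\leq2rk,\ j\geq n-k\}$, where $k\geq0$, then
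$$
|f_u(\theta,\eta)-f_u(\theta,\eta')|\leq14\,(\|\theta\|/\delta_0)^{k+1}.
$$
\end{lemma}

\begin{proof}
Call $s$ and $s'$ adjacent if $\phi_s$ and $\phi_{s'}$ share a variable. This graph has degree at most $\nu=(\Delta+1)^2$, so at most $\nu^{2j}$ connected sets of size $j$ contain a given point. Choose $\delta_0$ so that $\nu^22^{\nu+1}4^{\Delta+1}\delta_0=1/3$. Let $\|\theta\|\leq\delta_0$ and $\|\eta\|\leq3$. Each one-site pair of weights has total variation at most $4$, so
$$
\Big|\Big\langle\prod_{s\in B}\phi_s\Big\rangle_\eta\Big|\leq(4^{\Delta+1}\delta_0)^{|B|}\qquad(B\subseteq\Lambda).
$$

Put $Z(T)=\langle\prod_{s\in T}(1+\phi_s)\rangle_\eta$. We show by induction on $|T|$ that $|Z(T)|\geq\frac12|Z(T\setminus\{s\})|$ for $s\in T$. Expand the product and group the terms by the connected component $B$ of $s$. This gives
$$
Z(T)=Z(T\setminus\{s\})+\sum_{\substack{B\subseteq T\text{ connected}\\ s\in B}}\Big\langle\prod_{s'\in B}\phi_{s'}\Big\rangle_\eta Z(T\setminus B^+),
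$$
where $B^+$ consists of $B$ and its neighbours. By induction, $|Z(T\setminus B^+)|\leq2^{(\nu+1)|B|}|Z(T\setminus\{s\})|$. The sum therefore has modulus at most $\sum_{j\geq1}3^{-j}|Z(T\setminus\{s\})|=\frac12|Z(T\setminus\{s\})|$. Since $Z(\emptyset)=1$, we conclude that $Z(\Lambda)\neq0$.

Let $a=(u,n)$ and write $Z(\Lambda)=Z_0+\eta_aZ_1$, where $Z_0,Z_1$ do not depend on $\eta_a$. The numerator in \eqref{eq:bayes} is $\eta_aZ_0+Z_1$. Non-vanishing for $|\eta_a|\leq3$ gives $|Z_1|<|Z_0|/3$. Hence $|f_u|\leq(2+\frac13)/(1-\frac23)=7$ when $\|\eta\|\leq2$.

For the last claim, replace each $\phi_s$ by $\zeta_s\phi_s$ and expand $f_u$ at $\zeta=0$. The coefficient of a monomial with support $B$ can be computed with $\zeta_s=0$ off $B$. Only $\phi_a$ involves $x_a$, so the components of $B$ that do not contain $a$ cancel in \eqref{eq:bayes}. The coefficient thus vanishes unless $B$ is empty, or is connected and contains $a$. In that case it depends on $\eta$ only at $a$ and at the variables of the factors in $B$. If $|B|\leq k$, these lie in the stated set. Therefore $\zeta\mapsto f_u(\zeta\theta,\eta)-f_u(\zeta\theta,\eta')$ vanishes to order $k+1$ at zero. It is bounded by $14$ for $|\zeta|\leq\delta_0/\|\theta\|$, and Schwarz's lemma applies.
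\end{proof}

We take $\delta_1=\delta_0^2$. Then $\delta/\delta_0\leq\delta^{1/2}$, $2\delta\leq\delta_0$ and $\ell\geq1$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $2rk\leq b$, and $k\leq m$ in the analog case, so the resource limits are met. By Lemma \ref{lem:analytic}, discarding the data outside the window costs at most $14\delta^{(k+1)/2}\leq14\delta^{L/(8r)}$.

In the digital case with $k\geq1$ we have $L\geq4$, $m\geq\ell L^2/4$ and $k\leq L/4$. Thus $m/k\geq\ell L$. Rounding changes each $\eta_s$ by at most $t\,2^{-\lfloor m/k\rfloor}\leq2^{-m/k}\leq\delta^{L/2}$. By \eqref{eq:cauchy} this costs at most a further $7\delta^{L/2}$.
\end{proof}

\subsection{A Determinant of Third Moments}

From now on $n>L$ and $M>4L$. Let $e_1$ be the first coordinate vector and let
$$
D=V\times\{n-L,\dots,n-1\}.
$$
Rows are indexed by $i=(v,k)\in V\times\{1,\dots,L\}$. Put $u_i=v-ke_1$ and $c_i=(v+ke_1,n)$. The spatial distance between $u_i$ and $c_i$ is $2k$. Define a square matrix of order $|D|=L|V|$ by
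$$
\Gamma(\theta)_{is}=\frac{\partial^2f_{u_i}}{\partial\eta_{c_i}\partial\eta_s}(\theta,0)\qquad(s\in D).
$$
Its entries are polynomials in $\theta$, since the denominator in \eqref{eq:bayes} equals $1$ at $\eta=0$. For $\|\theta\|\leq\delta_0$, two applications of Cauchy's estimate show that its rows have $\ell^1$ norm at most $21$. By Hadamard's inequality,
$$
\lambda_0(\theta):=-\frac1{|D|}\log\big|\det(\Gamma(\theta)/21)\big|\geq0 .
$$

\begin{lemma}\label{lem:witness}
There is a complex $\theta_*$ with $\|\theta_*\|\leq\delta$ and $|\det\Gamma(\theta_*)|\geq(\delta/4)^{(L+2)|D|}$.
\end{lemma}

\begin{proof}
Take $\theta_\zeta(x^{N(v)})=\omega+\zeta(x^{v-e_1}+x^{v+e_1})$ with $\omega=\delta/2$. First let $\zeta$ be real with $|\zeta|\leq\delta/4$, and put $\xi_s=X_s-\E X_s$. All moments are polynomials in $\zeta$. Differentiating \eqref{eq:bayes} gives
$$
\Gamma(\theta_\zeta)_{is}=\E[\xi_{(u_i,n)}\,\xi_{c_i}\,\xi_s].
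$$
Given the hidden past, distinct sites at time $j$ are independent, and
\begin{equation}\label{eq:dual}
\E[\xi_{(v,j)}\,|\,X_0,\dots,X_{j-1}]=\zeta\,\big(\xi_{(v-e_1,j-1)}+\xi_{(v+e_1,j-1)}\big).
\end{equation}

Let $a,c$ be points at the same time with spatial distance at least $2k$, and let $s$ be no later than they are. We claim that $\E[\xi_a\xi_c]$ and $\E[\xi_a\xi_c\xi_s]$ are divisible by $\zeta^{2k}$. This is trivial for $k=0$. It is also trivial at time $0$, where $\xi=0$. Otherwise $a\neq c$, and we use induction on $k$. For the pair moment, and for the triple moment with $s\notin\{a,c\}$, \eqref{eq:dual} produces a factor $\zeta^2$ or $\zeta^3$ times a sum of moments of the same kind with $k-1$ in place of $k$. If $s\in\{a,c\}$, then $\xi_s^2=1-(\E X_s)^2-2(\E X_s)\xi_s$ reduces the triple moment to the pair moment. This proves the claim, so row $(v,k)$ is divisible by $\zeta^{2k}$.

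If $s$ has time at most $n-k$, then $k$ applications of \eqref{eq:dual} give
$$
\zeta^{-2k}\,\Gamma(\theta_\zeta)_{(v,k),s}=\sum_{\alpha,\beta=0}^k\binom k\alpha\binom k\beta\,\E\big[\xi_{(v-2\alpha e_1,n-k)}\,\xi_{(v+2\beta e_1,n-k)}\,\xi_s\big].
$$
At $\zeta=0$ the $\xi$'s are independent and centred, so a term vanishes unless its three points coincide. Since $M>4k$, this forces $\alpha=\beta=0$ and $s=(v,n-k)$. That term equals $-2\omega(1-\omega^2)$.

Divide each row $(v,k)$ by $\zeta^{2k}$ and set $\zeta=0$. The resulting matrix is block triangular, with diagonal blocks $-2\omega(1-\omega^2)\,\mathrm{Id}$. Hence
$$
\det\Gamma(\theta_\zeta)=\zeta^{(L+1)|D|}F(\zeta)
$$
for a polynomial $F$ with $|F(0)|\geq(\delta/4)^{|D|}$. The maximum principle gives a complex $\zeta$ with $|\zeta|=\delta/4$ and $|F(\zeta)|\geq|F(0)|$. Take $\theta_*=\theta_\zeta$.
\end{proof}

The next lemma is a standard consequence of Blaschke factorisation.

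\begin{lemma}\label{lem:average}
Let $F$ be holomorphic with $|F|\leq1$ on the open unit polydisc of $\mathbb{C}^j$, and let $\|z\|\leq\frac12$. Then
$$
\int_{[-1/2,1/2]^j}\log\frac1{|F(w)|}\,dw\leq64^j\log\frac1{|F(z)|}.
$$
\end{lemma}

\begin{proof}
By iteration it suffices to treat $j=1$ with $F(z)\neq0$. Write $F=G\prod_aB_a$, where the $B_a$ are the Blaschke factors of its zeros and $0<|G|\leq1$. Harnack's inequality gives the bound for $G$, with constant $9$. For each zero $a$,
$$
2\log\frac1{|B_a(w)|}=\log\Big(1+\frac{(1-|a|^2)(1-|w|^2)}{|w-a|^2}\Big).
$$
At $w=z$ this is at least $\log(1+(1-|a|^2)/3)\geq(1-|a|^2)/4$. Its integral over $[-\frac12,\frac12]$ is at most $16(1-|a|^2)$. For $|a|\geq\frac34$ this holds pointwise, and for $|a|<\frac34$ it follows from $\int_{\mathbb{R}}\log(1+w^{-2})\,dw=2\pi<7$. Now sum over the zeros.
\end{proof}

Apply Lemma \ref{lem:average} to $w\mapsto\det(\Gamma(2\delta w)/21)$ at $z=\theta_*/(2\delta)$. We obtain
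\begin{equation}\label{eq:lambda0}
\int_{\Theta_\delta}\lambda_0(\theta)\,d\theta\leq64^{2^\Delta}\big(\log21+(L+2)\log(4/\delta)\big)\leq C'L\ell,
\end{equation}
where $C'$ depends only on $\Delta$.

\subsection{From Zero Data to Typical Data}

Fix $\theta\in\Theta_\delta$. The law of the hidden path $X=(X_s)_{s\in\Lambda}$ does not depend on $t$. Let $(W_s)_{s\in\Lambda}$ be independent uniform variables on $[-1,1]$, independent of $X$. Inverting the distribution function of $g^v$ shows that the data can be realised, for every $t\in[\frac14,\frac12]$, as
\begin{equation}\label{eq:transport}
\eta_s(t)=tY_s=X_s\Big(\sqrt{1+2tX_sW_s+t^2}-1\Big).
\end{equation}

This formula extends holomorphically to $|t|<1$, with
$$
|\eta_s(t)|<1,\qquad\eta_s(0)=0,\qquad\eta_s'(0)=W_s .
$$
To see the bound, write $X_sW_s=\cos\alpha$. The square root is the geometric mean of $1+te^{\mathrm{i}\alpha}$ and $1+te^{-\mathrm{i}\alpha}$. Both lie in the disc $\{|z-1|<1\}=\{0<|z|<2\cos\arg z\}$, which is closed under geometric means because $\log\cos$ is concave.

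Let $\eta_{<n}(t)$ and $\eta_n(t)$ denote the data before and at time $n$. For a deterministic complex vector $h$ of past data with $\|h\|\leq2$, define
$$
R_i(h,t)=\frac3t\,\E\big[W_{c_i}\,f_{u_i}(\theta,h,\eta_n(t))\,\big|\,X\big].
$$
The conditional expectation is holomorphic in $(h,t)$, is bounded by $7$, and vanishes at $t=0$. By Schwarz's lemma, $R_i$ is holomorphic for $|t|<1$ and $|R_i|\leq21$. Since $\E[W_sW_{s'}]=\frac13\mathbf{1}_{s=s'}$,
$$
R_i(h,0)=\frac{\partial f_{u_i}}{\partial\eta_{c_i}}(\theta,h,0).
$$

Let $J(t)$ be the random matrix with entries $(\partial R_i/\partial h_s)(\eta_{<n}(t),t)$, $s\in D$. It is holomorphic for $|t|<1$, its rows have $\ell^1$ norm at most $21$ by \eqref{eq:cauchy}, and $J(0)=\Gamma(\theta)$. Put
$$
\lambda(\theta,t):=-\frac1{|D|}\E\log\big|\det(J(t)/21)\big|\geq0 .
$$
Apply Lemma \ref{lem:average} to $t\mapsto\det(J(t)/21)$ at $z=0$, for each value of $(X,W)$, and take expectations. This gives $\int_{1/4}^{1/2}\lambda(\theta,t)\,dt\leq64\lambda_0(\theta)$. By \eqref{eq:lambda0},
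\begin{equation}\label{eq:lambda}
\text{the mean of $\lambda$ over $\mathcal{M}_\delta$ is at most }256\,C'L\ell .
\end{equation}

\subsection{The Lower Bound for Digital Schemes}

Fix $(\theta,t)$ with $\lambda=\lambda(\theta,t)<\infty$, and a digital scheme with error $\err$. Realise the data by \eqref{eq:transport}, let $h=\eta_{<n}(t)$ be the actual past data, and drop $t$ from the notation $R_i$. Let $Q$ be any positive integer with $Q^2\err\leq2$. We write $\mathsf{H}$ for differential entropy.

\emph{A nearby copy of the data.} Divide $[-t,t]$ into $Q$ equal intervals. Their length lies between $1/(2Q)$ and $1/Q$. Form $h'$ from $h$ by independently redrawing each $h_s$, $s\in D$, from its conditional law given $X$ and the interval that contains it. Then $(X,h')$ has the same law as $(X,h)$, and $\|h-h'\|\leq1/Q$.

Let $\mathcal{G}=\sigma(X,U,h')$. Given $\mathcal{G}$, the variables $h_s$, $s\in D$, are independent. Each has a density proportional to $1+X_sh_s$ on its interval, and this density is at most $6Q$. Put
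$$
J'=\Big(\frac{\partial R_i}{\partial h_s}(h')\Big)_{i,\,s\in D},\qquad Z=J'\,(h_s-h'_s)_{s\in D}.
$$
The matrix $J'$ is $\mathcal{G}$-measurable and has the law of $J(t)$. Therefore
\begin{equation}\label{eq:entropy}
\mathsf{H}(Z\,|\,\mathcal{G})\geq\E\log|\det J'|-|D|\log(6Q)\geq-|D|(\lambda+\log Q).
\end{equation}

\emph{Estimating $Z$ from the memory.} Define
$$
\hat R_i=\frac3t\,\E\big[W_{c_i}\hat f_{u_i}\,\big|\,X,U,h\big],\qquad\hat Z_i=\hat R_i-R_i(h').
$$
The expectation integrates only the variables $W_s$ at time $n$. Thus $\hat R_i$ is a function of $(X,U,S)$, and $\hat Z_i$ is determined by $\mathcal{G}$ and $S$. We have $\E|\hat R_i-R_i(h)|\leq12\,\E|\hat f_{u_i}-f_{u_i}|$. Taylor's formula and \eqref{eq:cauchy} give $|R_i(h)-R_i(h')-Z_i|\leq21/Q^2$. For fixed $k$, the site $u_{(v,k)}$ runs through $V$ as $v$ does. Hence
\begin{equation}\label{eq:estimate}
\frac1{|V|}\sum_{v\in V}\E|Z_{(v,k)}-\hat Z_{(v,k)}|\leq12\,\err+\frac{21}{Q^2}\leq\frac{45}{Q^2}\qquad(1\leq k\leq L).
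\end{equation}
We combine this with subadditivity of entropy, Jensen's inequality, and the bound $\mathsf{H}(T)\leq\log(2e\,\E|T|)$ for a real random variable $T$.

\emph{Case $L<b$.} Here $m/L\leq L\ell$. The memory carries at most $m|V|\log2$ nats, so by \eqref{eq:estimate},
$$
\mathsf{H}(Z\,|\,\mathcal{G})\leq\mathsf{H}(Z\,|\,\mathcal{G},S)+m|V|\log2\leq|D|\Big(\log\frac{90e}{Q^2}+\frac mL\Big).
$$
Together with \eqref{eq:entropy}, this gives $\log Q\leq\lambda+L\ell+6$.

\emph{Case $L=b$.} At least half of the rows have $2k>b$. For these rows $\hat f_{u_i}$ does not depend on $W_{c_i}$. So $\hat R_i=0$, and $\hat Z_i$ is $\mathcal{G}$-measurable. Use \eqref{eq:estimate} for these rows, and $|Z_i|\leq21/Q$ for the others. Then
$$
\mathsf{H}(Z\,|\,\mathcal{G})\leq|D|\big(\log(90e)-\tfrac32\log Q\big),
$$
and \eqref{eq:entropy} gives $\log Q\leq2\lambda+12$.

In both cases $\log Q\leq2\lambda+L\ell+12$ for every admissible $Q$. Hence $\err>0$. Since $\err\leq2$, we may take $Q=\lfloor\sqrt{2/\err}\rfloor$, for which $1/\err\leq2Q^2$. This yields
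$$
\log(1/\err)\leq4\lambda+2L\ell+25 .
$$
By \eqref{eq:lambda}, the digital part of Theorem \ref{thm:lower} holds with $A=(4\lambda+2L\ell+25)/(L\ell)$. \qed

\subsection{The Lower Bound for Analog Schemes}

Fix $(\theta,t)$ with $\lambda_0=\lambda_0(\theta)<\infty$, and an analog scheme with error $\err$. Put $\sigma=e^{-2\lambda_0}\leq1$ and $\rho=\sigma/12\leq t$. Note that
\begin{equation}\label{eq:det}
|\det(\Gamma/21)|=\sigma^{|D|/2}.
\end{equation}
We consider past data $h\in[-\rho,\rho]^D$, extended by zero to earlier times. For a function $F$ of the past and current data, put
$$
\square_iF=F(h,\rho\mathbf{1}_{c_i})-F(-h,\rho\mathbf{1}_{c_i})-F(h,0)+F(-h,0).
$$
We first find $h$ and a row $i$ such that
\begin{equation}\label{eq:fool}
|(\Gamma h)_i|\geq\sigma\rho/2\qquad\text{and}\qquad\square_i\hat f_{u_i}=0 .
\end{equation}

\emph{Case $L=b$.} At least half of the rows have $2k>b$. By \eqref{eq:det} and Hadamard's inequality, one of them has $\ell^1$ norm at least $\sigma$. Let $h$ be $\rho$ times its vector of signs. Since $\hat f_{u_i}$ does not read the observation at $c_i$, \eqref{eq:fool} holds.

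\emph{Case $L=4m$.} The squared singular values of $\Gamma/21$ add up to at most $|D|$, and $\log\max(1,x)\leq x^2/2$. If more than half of the singular values of $\Gamma$ were below $\sigma$, we would have $|\det(\Gamma/21)|\leq(\sigma e/21)^{|D|/2}$, contrary to \eqref{eq:det}. So there is a subspace $E\subseteq\mathbb{R}^D$ of codimension at most $|D|/2$ on which $\|\Gamma h\|_2\geq\sigma\|h\|_2$.

Let $p=3|D|/4$, an integer, and choose distinct real numbers $(\tau_s)_{s\in D}$. Regard a point $z$ of the unit sphere $\mathbb{S}^p\subseteq\mathbb{R}^{p+1}$ as the coefficients of a polynomial $z(\cdot)$ of degree at most $p$. This polynomial is nonzero at no fewer than $|D|/4$ of the $\tau_s$. By compactness there is $B$ such that, for every $z$, we have $B|z(\tau_s)|\geq1$ for at least $|D|/4$ indices $s$. Define
$$
h(z)_s=\rho\max\big\{-1,\min\{1,Bz(\tau_s)\}\big\}.
$$
This map is continuous and odd, and $\|h(z)\|_2\geq\rho\sqrt{|D|}/2$. Viewing $\Phi$ as a function of $h$, consider
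$$
z\longmapsto\big(\Phi(h(z))-\Phi(-h(z)),\ \mathrm{proj}_{E^\perp}h(z)\big).
$$
It is continuous and odd, and its target has dimension at most $m|V|+|D|/2=p$. By the Borsuk--Ulam theorem it has a zero $z$. For $h=h(z)$, the data $h$ and $-h$ produce the same memory, so $\square_i\hat f_{u_i}=0$ for every $i$. Also $\|\Gamma h\|_2\geq\sigma\rho\sqrt{|D|}/2$, so some row satisfies \eqref{eq:fool}.

\emph{Conclusion.} The function $G(\alpha,\beta)=f_{u_i}(\theta,\alpha h/\rho,\beta\mathbf{1}_{c_i})$ is holomorphic and bounded by $7$ for $|\alpha|,|\beta|\leq2$. Its Taylor coefficients therefore satisfy $|G_{jl}|\leq7\cdot2^{-j-l}$, and $G_{11}=(\Gamma h)_i/\rho$. Only terms with $j$ odd and $l\geq1$ contribute to $\square_if_{u_i}$. Thus
$$
|\square_if_{u_i}-2\rho(\Gamma h)_i|\leq14\sum_{j\geq3}(j-1)(\rho/2)^j\leq6\rho^3 .
$$
By \eqref{eq:fool},
$$
4\,\err\geq|\square_if_{u_i}-\square_i\hat f_{u_i}|\geq\sigma\rho^2-6\rho^3=\sigma^3/288 .
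$$
Hence $\log(1/\err)\leq6\lambda_0+8$. By \eqref{eq:lambda0}, the analog part of Theorem \ref{thm:lower} holds with $A=(6\lambda_0+8)/(L\ell)$. \qed

\section{Concluding Remarks}

For most of the weakly interacting binary models \eqref{eq:model}, a temporary enlargement of the update is worth only as much as the memory that supports it. An error exponentially small in $b$ needs order $b$ continuous real statistics per site under the worst-case criterion, and order $b^2$ bits per site under the mean criterion. A window of recent observations attains both orders, so no other summary of the past does better than the raw data by more than a constant factor in the exponent.

The constants in the two exponents do not match, and we have not identified the exceptional models. We have not counted the cost of computing the outputs. The digital lower bound uses the observation family \eqref{eq:model}, and we have not extended it to Gaussian noise. Some continuity of the observations is essential to it: with a finite observation alphabet, a window of length $L$ occupies only $O(L)$ bits per site.

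\end{document}
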